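# A necessary and sufficient condition on the inertial parameters of a parallel hybrid algorithm with Armijo line search for common nonmonotone equilibrium problems

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine which inertial parameters $\theta_n\in[0,\theta]$, $\theta<1$, guarantee convergence of the inertial parallel hybrid algorithm of Suantai, Yambangwai and Cholamjiak, taken with two corrections. The bifunctions satisfy convexity and continuity assumptions and have a common Minty solution. We define a number $G\in[0,\infty]$ that depends only on $\{\theta_n\}$. If $G<\infty$, the algorithm converges weakly to a common solution in every Hilbert space, with no summability assumption on the iterates. If $G=\infty$, it diverges to infinity on some infinite-dimensional problem. A finite-horizon version of $G$ determines, up to constants, the logarithm of the worst-case growth of the iterates. For example, nonincreasing parameters $\theta_n\ge 1/3$ guarantee convergence exactly when $\sum_n(\theta_n-1/3)^2<\infty$.

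**MSC:** 47J25; 65K15; 90C33

**Keywords:** Armijo line search; Nonmonotone equilibrium problems; Minty solution; Hilbert space; Inertial technique

## 1 Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$, and let $\psi_1,\dots,\psi_N:H\times H\to\mathbb R$ be bifunctions. The common equilibrium problem asks for $s\in C$ such that

$$\psi_i(s,t)\ge 0\quad\text{for all } t\in C,\ i=1,\dots,N. \tag{1.1}$$

For $N=1$ this is the problem of Muu and Oettli [13]. The associated Minty problem asks for $s\in C$ such that

$$\psi_i(t,s)\le 0\quad\text{for all } t\in C,\ i=1,\dots,N. \tag{1.2}$$

We write $CS_M$ for the solution set of (1.2).

In 2016, Dinh and Kim [6] solved a single equilibrium problem without monotonicity, assuming that a Minty solution exists. Their method projects onto an intersection of half-spaces found by a line search. In 2018, Iyiola et al. [10] added the inertial extrapolation $t_n=s_n+\theta_n(s_n-s_{n-1})$. In 2021, Suantai et al. [15] introduced a parallel version for (1.1). Their main theorem asserts weak convergence when the bifunctions are convex in the second variable and jointly weakly continuous, $CS_M\neq\emptyset$, $0\le\theta_n\le\theta<1$, and

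$$\sum_{n=1}^\infty\theta_n\|s_n-s_{n-1}\|^2<\infty. \tag{1.3}$$

Later, Tuyen et al. [16] studied inertial methods for nonmonotone variational inequalities in $\mathbb R^n$. In 2026, Dinh et al. [7] obtained strong convergence for one bifunction without joint weak continuity, using different projection algorithms.

Condition (1.3) involves the unknown iterates, and it is usually enforced by reducing $\theta_n$ during the computation. Conditions on the parameters alone have been studied mainly for proximal and fixed point methods. Alvarez and Attouch [1] allowed nondecreasing parameters bounded by a constant less than $1/3$. Attouch and Cabot [2] gave sufficient inequalities for general sequences, and Maulén et al. [11] treated families of quasi-nonexpansive operators. For constant parameters and unrelaxed proximal steps, these convergence theorems all require $\theta_n<1/3$. Mu and Peng [12] showed that larger values are possible if inertia is used only at every second step. Cortild and Peypouquet [5] tested the tightness of bounds for constant parameters on planar rotations. Such tests do not apply to the hybrid algorithm, which retains all its earlier half-spaces. We know of no published condition that is necessary and sufficient for arbitrary parameter sequences.

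In this paper we give such a condition. Put

$$\tau_n=\theta_n+\theta_n\theta_{n+1}+\theta_n\theta_{n+1}\theta_{n+2}+\cdots,\qquad Q_M(a)=\sum_{n=1}^Ma_n^2-2\sum_{n=1}^{M-1}\tau_na_na_{n+1},$$

$$G_M=\max_{a_1,\dots,a_M\ge0}\Big\{-Q_M(a)-\sum_{n=1}^Ma_n^4\Big\},\qquad G=\sup_{M}G_M. \tag{1.4}$$

For the algorithm of [15], corrected as in Remark 3.2, and for parameters in $[0,\theta]$ with $\theta<1$, we prove the following.

1. If $G<\infty$, then (1.3) can be dropped and joint weak continuity can be weakened (Theorem 3.5).
2. If $G=\infty$, then $\|s_n\|\to\infty$ on some infinite-dimensional problem satisfying all the other assumptions of [15] (Theorem 3.8).
3. The worst-case growth factor of the distance to a Minty solution after $M$ steps lies between $e^{G_M/K-K}$ and $e^{K(1+G_M)}$, where $K$ depends only on $\theta$ (Theorem 3.9).

The condition admits the critical value $1/3$ and parameters that exceed it by a nonsummable amount. In the critical case (1.3) can fail although the algorithm converges, so our theorem cannot be obtained by verifying (1.3).

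The weights $1+\tau_n$ are those of [2], and the factorization in Lemma 2.3 is modelled on Wall's chain sequences [17]. Slowly turning curves in Hilbert space are a familiar source of counterexamples to norm convergence [4, 8, 9], and we claim no novelty for the curve used in Lemma 3.7. The main new step is an estimate that recovers $\sum\|s_n-s_{n-1}\|^4$ from the dissipated energy, together with a construction showing that this estimate has the right order.

## 2 Preliminaries

Weak convergence is denoted by $\rightharpoonup$, the norm of $\ell_p$ by $\|\cdot\|_p$, and $[r]_+=\max\{r,0\}$. The metric projection onto a nonempty closed convex set $D$ is nonexpansive and satisfies

$$\langle t-P_Dt,\,P_Dt-x\rangle\ge0\quad\text{for all } x\in D. \tag{2.1}$$

The subdifferential of $\psi(s,\cdot)$ at $t$ is written $\partial_2\psi(s,t)$. We use the following assumptions on a bifunction $\psi$.

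(A1) $\psi(s,\cdot)$ is convex for every $s\in H$, and $\psi(s,s)=0$ for $s\in C$.

(A2) $\psi(s_n,t_n)\to\psi(s,t)$ whenever $s_n\rightharpoonup s$ and $t_n\rightharpoonup t$.

(A3) $\psi$ is bounded and uniformly continuous on bounded subsets of $H\times H$, and $\psi(\cdot,t)$ is weakly sequentially upper semicontinuous on $C$ for every $t\in C$.

Assumptions (A1) and (A2) are those of [15]. Passing to weakly convergent subsequences shows that (A2) implies (A3). Our convergence results use only (A3), while our counterexamples satisfy (A2).

**Lemma 2.1** (Opial; see [3]) *Let $D\subset H$ be nonempty. If $\{\|s_n-x\|\}$ converges for every $x\in D$ and all weak sequential cluster points of $\{s_n\}$ lie in $D$, then $\{s_n\}$ converges weakly to a point of $D$.*

**Lemma 2.2** ([14]) *Let $X,Y$ be nonempty compact convex sets in Euclidean spaces. If $f:X\times Y\to\mathbb R$ is continuous, convex in the first variable and concave in the second, then $\min_X\max_Yf=\max_Y\min_Xf$.*

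We also use a consequence of Minkowski's inequality. If $0\le\vartheta<1$, $p\ge1$, and nonnegative numbers satisfy $\xi_n\le\vartheta\xi_{n-1}+\zeta_n$ for $m\le n\le M$, then

$$(1-\vartheta)\Big(\sum_{n=m}^M\xi_n^p\Big)^{1/p}\le\xi_{m-1}+\Big(\sum_{n=m}^M\zeta_n^p\Big)^{1/p}. \tag{2.2}$$

Throughout the paper, $\theta\in(0,1)$ is fixed and $\{\theta_n\}_{n\ge1}\subset[0,\theta]$. The letter $K$ and the constants in $O(\cdot)$ depend only on $\theta$ and may change from line to line. We have

$$\tau_n=\theta_n(1+\tau_{n+1}),\qquad \theta_n\le\tau_n\le\tau:=\frac{\theta}{1-\theta}. \tag{2.3}$$

For a finitely supported sequence $a$, let $Q(a)$ be the common value of $Q_M(a)$ for large $M$. Optimizing over positive multiples of $a$ in (1.4) gives

$$2\sqrt G=\sup\big\{[-Q(a)]_+/\|a\|_4^2:\ a\ge0 \text{ finitely supported},\ a\ne0\big\}. \tag{2.4}$$

**Lemma 2.3** *If $G<\infty$, there are numbers $\alpha_n>0$, $\beta_n\ge0$ and $\epsilon_n>0$ such that*

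$$\alpha_n+\beta_n=1+\epsilon_n,\qquad \alpha_n\beta_{n+1}=\tau_n^2,\qquad \sum_{n=1}^\infty\epsilon_n^2\le8G+1.$$

*Proof* Fix $M$. Let $X$ be the standard simplex of $\mathbb R^M$ and $Y=\{e\ge0:\|e\|_2\le2\sqrt G\}$. The function

$$f(b,e)=Q_M(\sqrt{b_1},\dots,\sqrt{b_M})+\sum_n e_nb_n$$

is convex in $b$ and affine in $e$, and $\min_X\max_Yf\ge0$ by (2.4). By Lemma 2.2 and homogeneity, some $e\in Y$ satisfies $Q_M(a)+\sum e_na_n^2\ge0$ for all $a\ge0$. A weak limit in $\ell_2$ along a subsequence $M\to\infty$ gives a single $e\ge0$, with $\|e\|_2\le2\sqrt G$, that works for every $M$.

Put $\epsilon_n=e_n+2^{-n}$. Since $Q_M(a)\ge Q_M(|a|)$, each tridiagonal form $Q_M(a)+\sum\epsilon_na_n^2$ is positive definite. The ratios $\alpha_n$ of consecutive leading principal minors are therefore positive. They satisfy $\alpha_1=1+\epsilon_1$ and $\alpha_{n+1}=1+\epsilon_{n+1}-\tau_n^2/\alpha_n$. Take $\beta_1=0$ and $\beta_{n+1}=\tau_n^2/\alpha_n$. □

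## 3 Main results

We first state the algorithm. We then prove that $G<\infty$ is sufficient for convergence, and afterwards that it is necessary.

**Algorithm 3.1**

*Step* 1: Fix $\sigma\in(0,1)$, $\rho>0$ and $s_0,s_1\in C$. Put $C_1^i=C$ for all $i$, and $n=1$.

*Step* 2: Put $t_n=s_n+\theta_n(s_n-s_{n-1})$ and $y_n=P_Ct_n$.

*Step* 3: For each $i$, compute
$$u_n^i=\arg\min\Big\{\psi_i(y_n,v)+\frac\rho2\|v-y_n\|^2:v\in C\Big\}.$$
If $u_n^i=y_n$ for all $i$, stop and return $y_n$.

*Step* 4: For each $i$, try $m=0,1,2,\dots$ in turn. Put $v=(1-\sigma^m)y_n+\sigma^mu_n^i$, choose $w\in\partial_2\psi_i(v,v)$, and accept $m$ if
$$\langle w,y_n-u_n^i\rangle\ge\frac\rho2\|y_n-u_n^i\|^2. \tag{3.1}$$
Denote the first accepted triple $(\sigma^m,v,w)$ by $(\sigma_n^i,v_n^i,w_n^i)$.

*Step* 5: For each $i$, put
$$H_n^i=\{x:\langle w_n^i,x-v_n^i\rangle\le0\},\qquad C_{n+1}^i=C_n^i\cap H_n^i,\qquad x_n^i=P_{C_{n+1}^i}t_n.$$

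*Step* 6: Let $s_{n+1}$ be one of $x_n^1,\dots,x_n^N$ at the largest distance from $s_n$. Increase $n$ by one and return to Step 2.

*Remark* 3.2 This is Algorithm 3.1 of [15] with two corrections.

(1) The line search starts at $P_Ct_n$ rather than at $t_n$, because (1.2) gives no information outside $C$.

(2) The boundary of $H_n^i$ passes through $v_n^i$ rather than through $u_n^i$. The printed choice can remove every solution. For $C=\mathbb R$, $\psi(s,t)=s(t-s)$, $\rho=1/2$ and $t_n>0$, it gives the half-line $x\le-t_n$, while the only solution is $0$.

In the counterexamples below, $C=H$ and $m=0$ is always accepted. They therefore apply to the printed algorithm as well.

**Lemma 3.3** *Let every $\psi_i$ satisfy (A1) and (A3), and let $CS_M\ne\emptyset$. Then Algorithm 3.1 is well defined and $CS_M\subset C_n^i$ for all $n,i$. If it stops, $y_n$ solves (1.1). If $\{y_n\}$ is bounded, so are $\{u_n^i\}$ and $\{w_n^i\}$.*

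*Proof* We omit the indices. The function $\psi(v,\cdot)$ is convex and continuous, hence subdifferentiable. For $v\in C$ and $w\in\partial_2\psi(v,v)$ we have $\|w\|\le\sup_{\|e\|=1}\psi(v,v+e)$, so these subgradients are bounded on bounded sets. The optimality condition in Step 3 is

$$\psi(y,x)\ge\psi(y,u)+\rho\langle y-u,x-u\rangle\quad\text{for all } x\in C. \tag{3.2}$$

This justifies the stopping rule. Taking $x=y$ gives $\psi(y,u)\le-\rho\|y-u\|^2$. Hence $\rho\|y-u\|\le\|w'\|$ for $w'\in\partial_2\psi(y,y)$, and the boundedness assertions follow.

If $u=y$, then $m=0$ is accepted. If a trial point $v$ is rejected, then
$$\psi(v,u)\ge(1-\sigma^m)\langle w,u-y\rangle\ge-\frac\rho2\|y-u\|^2,$$
and so

$$\psi(v,u)-\psi(y,u)\ge\frac\rho2\|y-u\|^2. \tag{3.3}$$

By continuity, this is impossible for large $m$ when $u\ne y$. Finally, for $x^*\in CS_M$ and $v\in C$ we have $\langle w,x^*-v\rangle\le\psi(v,x^*)\le0$. Thus $x^*\in H_n^i$. □

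For any sequence $\{s_n\}_{n\ge0}\subset H$, put $d_n=s_n-s_{n-1}$ and $t_n=s_n+\theta_nd_n$. We call $x$ an *attracting point* of the sequence if

$$\langle t_n-s_{n+1},\,s_{n+1}-x\rangle\ge0\quad\text{for all } n\ge1. \tag{3.4}$$

**Lemma 3.4** *Let $G<\infty$ and let $x$ be an attracting point of $\{s_n\}$. Then*

$$\sup_n\|s_n-x\|\le e^{K(1+G)}\max\{\|s_0-x\|,\|s_1-x\|\},\qquad\sum_{n=1}^\infty\|d_n\|^4<\infty,$$

*and $\{\|s_n-x\|\}$ converges.*

*Proof* We may assume $x=0$. Take $\alpha_n,\beta_n,\epsilon_n$ from Lemma 2.3, and put $R_n=\max_{j\le n}\|s_j\|$. By (3.4), $\|s_{n+1}\|\le\|t_n\|$, so $R_{n+1}\le3R_n$ for $n\ge1$. The proof has four steps.

*Step* 1. *An energy identity.* Put $z_n=s_n+\tau_nd_n$. By (2.3),

$$z_n-z_{n+1}=\tau_nd_n-(1+\tau_{n+1})d_{n+1}=(1+\tau_{n+1})(t_n-s_{n+1}). \tag{3.5}$$

Hence $\gamma_n:=2\langle z_n-z_{n+1},s_{n+1}\rangle\ge0$. Expanding $z_n$ and $z_{n+1}$ around $s_{n+1}$ gives

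$$\|z_n\|^2-\|z_{n+1}\|^2=\gamma_n+\|d_{n+1}-\tau_nd_n\|^2-\tau_{n+1}^2\|d_{n+1}\|^2. \tag{3.6}$$

Define

$$E_n=\|z_n\|^2+(\alpha_n-\tau_n^2)\|d_n\|^2,\qquad \xi_n=\sqrt{\alpha_n}\,d_n-\sqrt{\beta_{n+1}}\,d_{n+1},\qquad D_n=\gamma_n+\|\xi_n\|^2.$$

Then (3.6) and Lemma 2.3 yield

$$E_{n+1}+D_n=E_n+\epsilon_{n+1}\|d_{n+1}\|^2. \tag{3.7}$$

*Step* 2. *The dissipation $D_n$ controls the fourth powers of the steps.* Put $\vartheta=(1+\theta)/2$. Fix $c>0$, depending only on $\theta$, such that

$$\theta(1+\sqrt{2c})\le\vartheta(1-c),\qquad c\le\vartheta^2(1-\vartheta^2).$$

Suppose that $n\ge3$, that $\epsilon_j\le c/2$ for $n-2\le j\le n+2$, and that $R\ge R_{n+1}$. We claim that

$$\|d_n\|\le\vartheta\|d_{n-1}\|+KR^{1/2}\omega^{1/4},\qquad\omega:=D_{n-2}+D_{n-1}+D_n. \tag{3.8}$$

By homogeneity, assume $R=1$. All the $\alpha_j,\beta_j$ involved are at most $2$. Thus $\omega=O(1)$, so that $\omega=O(\omega^{1/2})$ and $\omega^{1/2}=O(\omega^{1/4})$. We need two observations.

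(a) *If $j\in\{n-1,n\}$ and $\alpha_j,\alpha_{j+1}\ge c$, then $\|d_j\|=O(\omega^{1/4})$.*

Put $\pi_k=\langle d_k,s_k\rangle$. By (3.5),
$$z_{k-1}-z_k=\sqrt{\beta_k}\,\xi_{k-1}-(\alpha_k+\tau_k-\epsilon_k)d_k.$$
For $k\in\{j,j+1\}$, the coefficient in parentheses is at least $c/2$. Taking the inner product with $s_k$ gives $\pi_k=O(\omega^{1/2})$ for these two indices. Since
$$\langle\xi_j,s_j\rangle=\sqrt{\alpha_j}\,\pi_j-\sqrt{\beta_{j+1}}\,\big(\pi_{j+1}-\|d_{j+1}\|^2\big),$$
we obtain $\sqrt{\beta_{j+1}}\|d_{j+1}\|^2=O(\omega^{1/2})$. Therefore
$$c\|d_j\|^2\le2\beta_{j+1}\|d_{j+1}\|^2+2\|\xi_j\|^2=O(\omega^{1/2}).$$

(b) *If $j\in\{n,n+1\}$ and $\alpha_j<c$, then $\beta_j>1-c$ and $\alpha_{j-1}\le\vartheta^2(1-c)$.*

The first inequality follows from $\alpha_j+\beta_j\ge1$. Moreover, $\tau_j^2=\alpha_j\beta_{j+1}\le2c$. Hence $\tau_{j-1}\le\theta(1+\sqrt{2c})\le\vartheta(1-c)$, and $\alpha_{j-1}=\tau_{j-1}^2/\beta_j\le\vartheta^2(1-c)$.

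The definition of $\xi_{n-1}$ also gives

$$\sqrt{\beta_n}\,\|d_n\|\le\sqrt{\alpha_{n-1}}\,\|d_{n-1}\|+\omega^{1/2}. \tag{3.9}$$

*Case* I: $\alpha_n,\alpha_{n+1}\ge c$. Then (a) gives (3.8).

*Case* II: $\alpha_n<c$. By (b), $\beta_n>1-c$ and $\alpha_{n-1}/\beta_n\le\vartheta^2$. Thus (3.9) gives (3.8).

*Case* III: $\alpha_n\ge c>\alpha_{n+1}$. By (b) with $j=n+1$, we have $\beta_n\ge1-\vartheta^2$. If $\alpha_{n-1}<c$, then $\alpha_{n-1}/\beta_n\le\vartheta^2$, and (3.9) applies as before. Otherwise (a) gives $\|d_{n-1}\|=O(\omega^{1/4})$, and (3.9) gives $\|d_n\|=O(\omega^{1/4})$.

This proves (3.8).

*Step* 3. *An estimate on blocks.* We show that there is $\eta>0$, depending only on $\theta$, with the following property. If $3\le m<M$ and $\sum_{j=m-2}^{M+1}\epsilon_j^2\le\eta^2$, then

$$R_M\le KR_m,\qquad S:=\sum_{n=m}^{M-1}D_n\le KR_m^2,\qquad\sum_{n=m}^M\|d_n\|^4\le KR_m^4. \tag{3.10}$$

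Let $\eta\le c/2$. Apply (3.8) with $R=R_M$ for $m\le n<M$, and then (2.2) with $p=4$. Since $\|d_{m-1}\|,\|d_M\|\le2R_M$ and $D_{m-2}+D_{m-1}=O(R_M^2)$, we get

$$\sum_{n=m}^M\|d_n\|^4\le KR_M^2(R_M^2+S). \tag{3.11}$$

Summing (3.7) and using the Cauchy–Schwarz inequality gives
$$E_M+S\le E_m+K\eta(R_M^2+S).$$
Here $E_m\le KR_m^2$. Also $\alpha_M-\tau_M^2=\alpha_M(1-\beta_{M+1})\ge-2\eta$, so $E_M\ge\|z_M\|^2-8\eta R_M^2$. Consequently,
$$\|z_M\|^2+S\le K_1R_m^2+K_1\eta(R_M^2+S),$$
where $K_1\ge1$ depends only on $\theta$. Fix $\eta$ so that also $K_1\eta\le1/2$. Then

$$\|z_M\|^2+\tfrac12S\le K_1R_m^2+\tfrac12R_M^2. \tag{3.12}$$

The same argument applies to each endpoint $n\in(m,M]$. It gives $\|z_n\|^2\le K_1R_m^2+R_M^2/2$ for all these $n$. Since $s_n$ is a convex combination of $s_{n-1}$ and $z_n$, it follows that $R_M^2\le K_1R_m^2+R_M^2/2$. Now (3.12) and (3.11) give (3.10).

*Step* 4. *Conclusion.* Put $m_0=3$. Given $m_k$, let $M_k$ be the least $M>m_k$ such that $\sum_{j=m_k-2}^{M+1}\epsilon_j^2>\eta^2$. If it exists, put $m_{k+1}=M_k+4$.

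The index intervals $[m_k-2,M_k+1]$ are disjoint. Hence the construction ends at some $k^*\le(8G+1)/\eta^2$. For $k<k^*$, (3.10) gives
$$R_{m_{k+1}}\le3^5R_{M_k-1}\le KR_{m_k}.$$
For $m=m_{k^*}$, the estimates (3.10) hold for every $M>m$. This proves the bound on $\sup_n\|s_n\|$, and also $\sum D_n<\infty$ and $\sum\|d_n\|^4<\infty$.

In particular, $\sum\epsilon_n\|d_n\|^2<\infty$, so $\{E_n\}$ converges by (3.7). Since $d_n\to0$, we have $E_n-\|s_n\|^2\to0$. □

**Theorem 3.5** *Let every $\psi_i$ satisfy (A1) and (A3), and let $CS_M\neq\emptyset$. Let $\{\theta_n\}\subset[0,\theta]$ with $\theta<1$, and suppose that $G<\infty$. Then Algorithm 3.1 either stops at a solution of (1.1), or generates a sequence that satisfies $\sum_n\|s_n-s_{n-1}\|^4<\infty$ and converges weakly to a solution of (1.1).*

*Proof* Suppose that the algorithm does not stop, and put $D=\bigcap_{n,i}C_n^i\supset CS_M$.

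*Step* 1. *The sequence converges weakly.* By (2.1), every point of $D$ is attracting. Lemma 3.4 shows that $\sum\|d_n\|^4<\infty$ and that $\{\|s_n-x\|\}$ converges for each $x\in D$. Steps 2 and 6 of the algorithm give

$$\|y_n-s_n\|\le\theta\|d_n\|\to0,\qquad\|x_n^i-s_n\|\le\|d_{n+1}\|\to0. \tag{3.13}$$

For $n\ge k$, the point $x_n^i$ lies in the weakly closed set $C_k^i$. Thus every weak cluster point of $\{s_n\}$ lies in $D$. By Lemma 2.1, $s_n\rightharpoonup p$ for some $p\in D$.

*Step* 2. *We have $y_n-u_n^i\to0$ for each $i$.* By (3.1), the inclusion $x_n^i\in H_n^i$, Lemma 3.3 and (3.13),

$$\frac\rho2\sigma_n^i\|y_n-u_n^i\|^2\le\langle w_n^i,y_n-v_n^i\rangle\le\langle w_n^i,y_n-x_n^i\rangle\to0.$$

Suppose that $\|y_n-u_n^i\|\ge\delta>0$ along a subsequence. Then $\sigma_n^i\to0$ along it. The last rejected trial point is at distance $\sigma^{-1}\sigma_n^i\|y_n-u_n^i\|\to0$ from $y_n$. By uniform continuity, the left side of (3.3) tends to $0$. The right side is at least $\rho\delta^2/2$, a contradiction.

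*Step* 3. *The limit is a solution.* By Step 2 and uniform continuity, $\psi_i(y_n,u_n^i)\to0$. Since $y_n\rightharpoonup p$, (A3) and (3.2) give
$$\psi_i(p,x)\ge\limsup_n\psi_i(y_n,x)\ge0$$
for all $x\in C$ and all $i$. □

*Remark* 3.6 The same proof recovers the theorem of [15] for the corrected algorithm. Under (1.3) we have $\sum\tau_n^2\|d_n\|^2<\infty$. Then (3.6), which does not use $G<\infty$, shows that $d_n\to0$ and that $\{\|s_n-x\|\}$ converges for $x\in D$. Weak convergence to a solution was deduced from these two facts alone.

We turn to necessity. The next lemma converts a numerical sequence into a run of the algorithm.

**Lemma 3.7** *Let $h\in\ell_4$ be nonnegative and let $H=\ell_2\oplus\mathbb R$. There is a sequence $\{s_n\}\subset H$ with attracting point $0$ and $\|s_0\|,\|s_1\|\le1$ that has the following properties.*

(i) *For all $M\ge1$,*
$$\log\|s_M\|\ge-\tfrac12Q_M(h)-K\|h\|_4^4-K,\qquad\|d_M\|\ge\|s_M\|\big(1-e^{-h_M^2}\big)^{1/2}.$$

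(ii) *If $h\in\ell_2$, then $\{s_n\}$ is bounded. If $\{s_n\}$ is bounded, then $s_n\rightharpoonup0$.*

(iii) *Suppose that $\{s_n\}$ is bounded or that $\|s_n\|\to\infty$. For any $\sigma,\rho,N$ there is a bifunction $\psi$ satisfying (A1) and (A2) such that, for $C=H$ and $\psi_1=\dots=\psi_N=\psi$, we have $0\in CS_M$ and Algorithm 3.1 generates $\{s_n\}$ without stopping.*

*Proof* *Step* 1. *The step lengths.* Put $h_n'=\max\{h_n,1/n\}$, $a_1=h_1'$ and $a_{n+1}=\max\{h'_{n+1},\theta_na_n\}$. Then

$$a_n\ge h_n,\qquad a_n\ge1/n,\qquad a_{n+1}\ge\theta_na_n,\qquad\|a\|_p\le\frac{\|h'\|_p}{1-\theta}\quad(p=2,4), \tag{3.14}$$

where the last bound follows from (2.2).

We have $Q_M(h')\le Q_M(h)+2$. Now pass from $h'$ to $a$ by raising the entries in increasing order of index. When entry $n+1$ is raised, $Q_M$ is a nonincreasing function of that entry on $[0,\tau_na_n]$, and the new value is $\theta_na_n\le\tau_na_n$. Hence

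$$Q_M(a)\le Q_M(h)+2\quad\text{for all } M. \tag{3.15}$$

*Step* 2. *The sequence.* For $y\ge0$, let $\Gamma(y)=e^{-y^2/2}\big(y^j/\sqrt{j!}\big)_{j\ge0}\in\ell_2$. Then
$$\langle\Gamma(y),\Gamma(y')\rangle=e^{-(y-y')^2/2}.$$
By the Vandermonde determinant, distinct points of this curve are linearly independent. Put $Y_0=0$, $Y_n=a_1+\dots+a_n$, $b_1=0$, $r_0=1$, and

$$\lambda_n=b_n+a_na_{n+1},\qquad e^{b_{n+1}}=1+\theta_n(1-e^{-\lambda_n}),\qquad r_n=r_{n-1}e^{b_n-a_n^2/2}.$$

Define $s_n=r_n\Gamma(Y_n)$ and $g_n=t_n-s_{n+1}$. Note that $0\le b_n\le1$. For $y\ge0$, a direct computation gives

$$\frac{\langle g_n,\Gamma(Y_{n+1}+y)\rangle}{\langle s_n,\Gamma(Y_{n+1}+y)\rangle}=1+\theta_n-\theta_ne^{-\lambda_n-a_ny}-e^{b_{n+1}+a_{n+1}y}.$$

The right side vanishes at $y=0$, and its derivative is at most $\theta_na_n-a_{n+1}\le0$. Therefore

$$\langle g_n,s_{n+1}\rangle=0,\qquad\langle g_n,s_k\rangle\le0\quad\text{for } k\ge n+1. \tag{3.16}$$

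In particular, $0$ is attracting. By linear independence, $g_n\ne0$ and the points $t_n$ are distinct and nonzero.

*Step* 3. *Proof of (i) and (ii).* For $\xi\ge0$ we have $\xi-\xi^2/2\le1-e^{-\xi}\le\xi$ and $\xi-\xi^2/2\le\log(1+\xi)\le\xi$. These inequalities give
$$\theta_n(\lambda_n-\lambda_n^2)\le b_{n+1}\le\theta_n\lambda_n.$$
Multiply by $1+\tau_{n+1}$, use (2.3), and sum over $n<M$. The result is

$$\sum_{n<M}\tau_n(a_na_{n+1}-\lambda_n^2)\le\sum_{n\le M}b_n+\tau_Mb_M\le\sum_{n<M}\tau_na_na_{n+1}. \tag{3.17}$$

Since $\lambda_{n+1}\le\theta\lambda_n+a_{n+1}a_{n+2}$, (2.2) gives $\|\lambda\|_2\le\|a\|_4^2/(1-\theta)$. As $\log r_M=\sum_{n\le M}(b_n-a_n^2/2)$, we obtain

$$-\tfrac12Q_M(a)-K\|a\|_4^4-\tau\le\log r_M\le\tau\sum_{n<M}a_na_{n+1}. \tag{3.18}$$

Together with (3.14) and (3.15), this proves the first bound in (i). The second holds because the distance from $s_M$ to the line $\mathbb Rs_{M-1}$ equals $r_M(1-e^{-a_M^2})^{1/2}$.

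If $h\in\ell_2$, then $a\in\ell_2$, and $\{r_n\}$ is bounded by (3.18). In every case $\log r_n\le\tau(\sup_ja_j)Y_n$ and $Y_n\to\infty$. Hence

$$\langle s_n,\Gamma(Y_k)\rangle\to0\quad\text{as } n\to\infty,\ \text{for each fixed } k. \tag{3.19}$$

This proves (ii). If $\{r_n\}$ is bounded, then also $d_n\to0$ and $g_n\to0$, because $a_n\to0$ and $b_n\to0$.

*Step* 4. *The bifunction.* Let $f=(0,1)\in H$, and put
$$\eta_n=\min\{\|g_n\|,1/n\},\qquad u_n=s_{n+1}+\eta_nf.$$
We construct a map $F:H\to H$ that takes weakly convergent sequences to norm convergent ones, with the corresponding limit, and satisfies

$$\langle F(x),x\rangle\ge0,\qquad F(t_n)=\rho(t_n-u_n),\qquad F(u_n)=\rho g_n. \tag{3.20}$$

List the distinct nonzero points $t_1,u_1,t_2,u_2,\dots$ as $p_1,p_2,\dots$, and let $c_j$ be the value prescribed at $p_j$. By (3.16), $\langle c_j,p_j\rangle\ge0$.

Let $V_k$ be the span of $f,\Gamma(Y_0),\dots,\Gamma(Y_k)$. Fix $j$ and take $k$ with $p_j,c_j\in V_k$. By (3.19), $P_{V_k}p_l\to0$ as $l\to\infty$. Thus $\|P_{V_k}(p_l-p_j)\|\ge\|p_j\|/2$ for all but finitely many $l$. Enlarge $k$ so that $V_k$ contains the exceptional points. We obtain a finite-rank orthogonal projection $P_j$, whose range contains $p_j$ and $c_j$, and a number $0<\delta_j\le\|p_j\|/2$ such that
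$$\|P_j(p_l-p_j)\|\ge\delta_j\quad\text{for all } l\ne j.$$
Define

$$\phi_j(x)=\big[1-\|P_jx-p_j\|/\delta_j\big]_+,\qquad\chi_j=\phi_j\prod_{l<j}(1-\phi_l),$$

$$F_j(x)=c_j+\frac{[-\langle c_j,x\rangle]_+}{\|P_jx\|^2}P_jx,\qquad F=\sum_j\chi_jF_j,$$

where a term is zero if $\chi_j(x)=0$.

If $\chi_j(x)>0$, then $\|P_jx\|\ge\|p_j\|/2$, $\langle F_j(x),x\rangle\ge0$ and $\|F_j(x)\|\le2\|c_j\|$. Moreover, $\sum_j\chi_j\le1$. Each term of the series is a continuous function of finitely many continuous linear functionals.

If $\|s_n\|\to\infty$, then $\|p_j\|\to\infty$, so only finitely many terms are nonzero on each bounded set. If $\{s_n\}$ is bounded, then $c_j\to0$, so the series converges uniformly. In both cases $F$ has the required continuity. Finally, $F(p_j)=c_j$, which proves (3.20).

The bifunction $\psi(x,y)=\langle F(x),y-x\rangle$ satisfies (A1) and (A2), and $\psi(y,0)\le0$ for all $y$.

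*Step* 5. *The run.* Suppose that the algorithm has generated $s_0,\dots,s_n$. Its Step 3 produces $t_n-F(t_n)/\rho=u_n\ne t_n$. The value $m=0$ is accepted, since

$$\langle F(u_n),t_n-u_n\rangle=\rho\|g_n\|^2\ge\frac\rho2\big(\|g_n\|^2+\eta_n^2\big).$$

By (3.16), $H_n^i=\{x:\langle g_n,x\rangle\le0\}$. The projection of $t_n$ onto this half-space is $s_{n+1}$. Again by (3.16), $s_{n+1}$ belongs to all earlier half-spaces. Hence $x_n^i=s_{n+1}$ for every $i$, and (iii) follows by induction. □

**Theorem 3.8** *Let $\{\theta_n\}\subset[0,\theta]$ with $\theta<1$, and suppose that $G=\infty$. For any $\sigma,\rho,N$ there are bifunctions on $C=H=\ell_2\oplus\mathbb R$ satisfying (A1), (A2) and $0\in CS_M$, and there are starting points, for which Algorithm 3.1 does not stop and $\|s_n\|\to\infty$.*

*Proof* For a finitely supported $a\ge0$, let $a^{>m}$ be obtained by setting the first $m$ entries to zero. Then

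$$Q(a)=Q_m(a)+Q(a^{>m})-2\tau_ma_ma_{m+1}. \tag{3.21}$$

In particular, $Q(a^{>m})\le Q(a)+2\tau\sqrt m\,\|a\|_4^2$. By (2.4), the ratio $-Q(a)/\|a\|_4^2$ is therefore unbounded above on sequences supported beyond any given index.

Hence we can choose finitely supported sequences $h^{(k)}\ge0$, $k\ge1$, with successive disjoint supports, such that
$$\|h^{(k)}\|_4^4\le2^{-k},\qquad Q(h^{(k)})\le-1.$$
Replace each $h^{(k)}$ by one of its truncations $(h^{(k)})^{>m}$, $m\ge0$, with the least value of $Q$. These properties are preserved, and (3.21) now gives $Q_M(h^{(k)})\le2\tau$ for every $M$.

Put $h=\sum_kh^{(k)}\in\ell_4$. The cross terms between different blocks in $Q_M(h)$ are nonpositive, and at most one block is cut by the index $M$. Thus

$$Q_M(h)\le2\tau-\#\{k:\operatorname{supp}h^{(k)}\subset[1,M]\}\to-\infty.$$

Lemma 3.7(i) and (iii) finish the proof. □

Theorems 3.5 and 3.8 show that $G<\infty$ is necessary and sufficient for convergence over the class of all such problems in all Hilbert spaces. The next theorem is a quantitative form of this statement. It holds whether or not $G$ is finite.

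**Theorem 3.9** *Let $\{\theta_n\}\subset[0,\theta]$ with $\theta<1$. There is a constant $K$, depending only on $\theta$, such that the following hold for every $M\ge1$.*

(i) *If every $\psi_i$ satisfies (A1) and (A3), $x^*\in CS_M$, and Algorithm 3.1 generates $s_M$, then*
$$\|s_M-x^*\|\le e^{K(1+G_M)}\max\{\|s_0-x^*\|,\|s_1-x^*\|\}.$$

(ii) *There is a problem in $\ell_2\oplus\mathbb R$ satisfying (A1), (A2) and $0\in CS_M$, and a run with $\|s_0\|,\|s_1\|\le1$, such that $\|s_M\|\ge e^{G_M/K-K}$.*

*Proof* (i) For $n\ge M$, replace $\theta_n$ by $0$ and put $s_{n+1}=s_n$. The point $x^*$ is attracting for the new sequence. The new weights are at most $\tau_n$ and vanish for $n\ge M$. Hence the new value of $G$ is at most $G_M$, and Lemma 3.4 applies.

(ii) Let $a$ attain the maximum in (1.4), and extend it by zeros. Optimality with respect to scaling gives $-Q_M(a)=2G_M$ and $\|a\|_4^4=G_M$. Apply Lemma 3.7 to $h=\mu a$ with $\mu^2=1/(2K)$, where $K$ is the constant of that lemma. Then
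$$\log\|s_M\|\ge\mu^2G_M-K\mu^4G_M-K=\frac{G_M}{4K}-K.$$
The sequence is bounded because $h\in\ell_2$, so it is a run of the algorithm. □

The conclusions of Theorem 3.5 are also sharp.

**Proposition 3.10** *There are problems satisfying (A1), (A2) and $CS_M\neq\emptyset$ with the following behaviour.*

(i) *For any given $\{\theta_n\}\subset[0,\theta]$, some run on some problem converges weakly but not strongly.*

(ii) *For $\theta_n\equiv1/3$, some run converges weakly to a solution while $\sum\|s_n-s_{n-1}\|^p=\infty$ for every $0<p<4$. In particular, (1.3) fails.*

*Proof* For (i), take $h=0$ in Lemma 3.7. Then $s_n\rightharpoonup0$ and $\|s_n\|\ge e^{-K}$.

For (ii), we have $\tau_n=1/2$. Hence $Q\ge0$ and $G=0$. Take $h_n=n^{-1/4}/\log(n+1)$. The sequence of Lemma 3.7 is bounded by Lemma 3.4, so it is a run, and Theorem 3.5 applies. Since $h$ decreases, $Q_M(h)\le h_1^2$. Lemma 3.7(i) then bounds $\|d_n\|$ below by a positive multiple of $h_n$. □

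## 4 Application to parameter selection and image restoration problems

We first evaluate the criterion for explicit parameters. Call $\{\theta_n\}\subset[0,\theta]$ *admissible* if $G<\infty$. Put $e_n=\tau_n-1/2$. By (2.3),

$$e_n=\theta_ne_{n+1}+\tfrac32\big(\theta_n-\tfrac13\big). \tag{4.1}$$

**Corollary 4.1** *Let $\{\theta_n\}\subset[0,\theta]$ with $\theta<1$.*

(i) *If $\sum_n[\theta_n-1/3]_+^2<\infty$, then $\{\theta_n\}$ is admissible.*

(ii) *If $\theta_n=1/3+\kappa_n$ with $\kappa_n\ge0$ nonincreasing, then*
$$2\sum_{n\le M}\kappa_n^2-2\le G_M\le K\sum_{n\le M}\kappa_n^2.$$
*In this case $\{\theta_n\}$ is admissible exactly when $\sum\kappa_n^2<\infty$.*

*Proof* By (4.1),
$$[e_n]_+\le\frac32\sum_{k\ge0}\theta^k\Big[\theta_{n+k}-\frac13\Big]_+.$$
We also have $2\tau_na_na_{n+1}\le(\frac12+[e_n]_+)(a_n^2+a_{n+1}^2)$. Maximizing in each $a_n$ separately gives $G_M\le\sum_{n<M}[e_n]_+^2$. This proves (i) and the upper bound in (ii).

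For the lower bound, (4.1) gives $2\tau_n\ge1+3\kappa_n$. Choose $a_n=\sqrt{\kappa_n}$, so that $2\tau_na_na_{n+1}\ge\kappa_{n+1}+3\kappa_{n+1}^2$. Then
$$G_M\ge2\sum_{n\le M}\kappa_n^2-\kappa_1-3\kappa_1^2,$$
and $\kappa_1<2/3$. □

For instance, $\theta_n=\frac13+\frac12n^{-p}$, $p\ge0$, is admissible exactly when $p>1/2$. At $p=1/2$, the worst-case growth after $M$ steps lies between constant multiples of two positive powers of $M$. For $p<1/2$, its logarithm has order $M^{1-2p}$.

For parameters that are not monotone, the threshold can be different.

**Example 4.2** Let $p>0$ and $\kappa_k=\frac12(k+1)^{-p}$. Put $\theta_{2^k}=1/3+\kappa_k$ for $k\ge0$, and $\theta_n=1/3$ for all other $n$. This sequence is admissible exactly when $p>1/3$. Thus the relevant series is now $\sum\kappa_k^3$.

To prove this, take $\theta=5/6$ and note that $e_n\ge0$ and

$$Q(a)=\tfrac12a_1^2+\tfrac12\sum_n(a_{n+1}-a_n)^2-2\sum_ne_na_na_{n+1}.$$

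Let $I_k=\{n:2^{k-1}<n\le2^k\}$, and let $A_k$ be the maximum of $a_n$ over $J_k=I_k\cup\{2^k+1\}$. By (4.1), $\sum_{I_k}e_n\le K\kappa_k$. Hence $2\sum_{I_k}e_na_na_{n+1}\le K\kappa_kA_k^2$. On the other hand,

$$\sum_{n\in I_k}\tfrac12\big[(a_{n+1}-a_n)^2+a_n^4+a_{n+1}^4\big]\ge K^{-1}\min\{A_k^3,\,2^kA_k^4\}.$$

Indeed, if $a_n\ge A_k/2$ throughout $J_k$, the quartic terms give this bound. Otherwise we use that each summand is at least $|a_{n+1}^3-a_n^3|/3$. Maximizing over $A_k$ yields
$$G\le K\sum_k\big(\kappa_k^3+2^{-k}\kappa_k^2\big).$$

Conversely, put $L_k=\lceil1/\kappa_k\rceil$ and consider $a_{2^k+j}=\frac14\kappa_k[1-|j|/L_k]_+$. Since $e_{2^k}\ge3\kappa_k/2$, this sequence satisfies
$$-Q(a)-\|a\|_4^4\ge\Big(\frac3{32}-\frac1{16}-\frac1{64}\Big)\kappa_k^3=\frac{\kappa_k^3}{64}$$
for large $k$. The supports are disjoint for large $k$, so adding these sequences shows that $G=\infty$ when $\sum\kappa_k^3=\infty$.

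The sufficiency of the criterion is not confined to the hybrid algorithm.

**Corollary 4.3** *Let $A$ be a maximally monotone operator on $H$ that has a zero. Let $\inf\mu_n>0$, and let $\{\theta_n\}\subset[0,\theta]$, $\theta<1$, be admissible. Then the inertial proximal iterates*
$$s_{n+1}=(I+\mu_nA)^{-1}\big(s_n+\theta_n(s_n-s_{n-1})\big)$$
*converge weakly to a zero of $A$.*

*Proof* Every zero is attracting by monotonicity. By Lemma 3.4, the vectors $(t_n-s_{n+1})/\mu_n\in As_{n+1}$ tend to $0$. The graph of $A$ is sequentially weak-to-strong closed [3], so every weak cluster point is a zero. Lemmas 3.4 and 2.1 give the result. □

Finally, consider the restoration model of [15]. Given bounded linear blurring operators $A_i$ on $H$ and observed images $b_i$, one seeks a common minimizer of the functions $\|A_is-b_i\|^2$. Take $C=H$ and

$$\psi_i(s,t)=\langle A_i^*(A_is-b_i),t-s\rangle.$$

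These bifunctions satisfy (A1). They satisfy (A3) because they are Lipschitz on bounded sets, and continuous and concave in $s$. Assumption (A2) fails if $A_i$ is not compact, as happens for Gaussian blur on $L^2(\mathbb R^2)$.

A common minimizer $x^*$ satisfies $\psi_i(t,x^*)=-\|A_i(t-x^*)\|^2\le0$, so it lies in $CS_M$. If one exists, Theorem 3.5 shows that Algorithm 3.1 either stops at a common minimizer or converges weakly to one, for every admissible parameter sequence. For digital images the convergence is in norm. Thus the adaptive cap on $\theta_n$ used in the experiments of [15] can be replaced, for example, by $\theta_n\equiv1/3$ or $\theta_n=\frac13+\frac12n^{-3/4}$. We make no claim about numerical speed.

## 5 Conclusion

For inertial parameters bounded away from $1$, the corrected inertial parallel hybrid algorithm solves every problem satisfying (A1), (A3) and $CS_M\ne\emptyset$ if and only if $G<\infty$. This replaces a summability assumption on the iterates by an exact condition on the parameters. The numbers $G_M$ also determine the logarithm of the worst-case growth up to constants. The necessity statement concerns the class of all Hilbert spaces, and its examples are infinite-dimensional. It does not exclude larger parameters for a particular problem or in a fixed finite dimension.
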